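# SHARP CONVERGENCE CONDITIONS FOR A GENERAL ITERATIVE ALGORITHM: AFFINE VISCOSITY IN HILBERT SPACES AND NONLINEAR VISCOSITY IN GENERIC FINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a strongly positive operator and $h$ a continuous mapping such that $A-\gamma h$ is strongly accretive. We ask when the algorithm $x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nA)Tx_n$ converges strongly, under the usual control conditions, for every nonexpansive mapping $T$ with a fixed point. For affine $h$ on a real Hilbert space, we find the critical value of $\gamma$. It is the reciprocal of a radius computed on lines and circles, which in general differs from both the norm and the numerical radius. In a Hilbert space, convergence for all $T$ forces a continuous $h$ to be Lipschitzian with $\gamma\operatorname{Lip}(h)\le 2\|A\|$, and the factor $2$ is best possible. For an open dense set of smooth strictly convex norms on $\mathbb R^d$, we find the critical value for every continuous $h$.

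*2020 Mathematics Subject Classification.* 47H09, 47J26, 47A12.

*Key words and phrases.* nonexpansive mapping, general iterative algorithm, strongly pseudocontractive mapping, strongly positive operator, numerical radius.

## 1. Introduction

Let $E$ be a real smooth Banach space. Its normalized duality mapping $J$ assigns to $x\in E$ the unique functional with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. A mapping $T:E\to E$ is *nonexpansive* if it is $1$-Lipschitzian, and $Fix(T)$ stands for its set of fixed points. We call a bounded linear operator $A$ *strongly positive* if, for some $\bar\gamma>0$,

$$\langle Ax,J(x)\rangle\ge\bar\gamma\|x\|^2,\quad\forall x\in E.\tag{1.1}$$

A mapping $h$ is *strongly pseudocontractive* with coefficient $k\in(0,1)$ if $\langle h(x)-h(y),J(x-y)\rangle\le k\|x-y\|^2$ for all $x,y$.

For $\gamma>0$, the general iterative algorithm is

$$x_{n+1}=\alpha_n\gamma h(x_n)+(I-\alpha_nA)Tx_n,\quad n\ge1.\tag{1.2}$$

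Here $\{\alpha_n\}\subset(0,1)$ is a *control sequence*, that is,

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n$, where $\sigma_n\ge0$ and $\sum\sigma_n<\infty$.

The intended limit is the point $p\in Fix(T)$ satisfying

$$\langle (A-\gamma h)p,J(p-q)\rangle\le0,\quad\forall q\in Fix(T).\tag{1.3}$$

For $A=I$ and $\gamma=1$, the case of constant $h$ goes back to Halpern [5] and Wittmann [16], and that of a contraction to Moudafi [13] and Xu [18]. Marino and Xu [11] introduced $A$ and proved convergence in Hilbert spaces for $k$-contractions with $\gamma k<\bar\gamma$. Suzuki [15] allowed Meir–Keeler contractions; see also Kohlenbach and Pinto [7]. For contractions, Sabach and Shtern [14] obtained the rate $\|x_n-Tx_n\|=O(1/n)$, which Dumitru and Leuştean [4] recently extended to inexact schemes. Yamada's method [19] handles Lipschitzian strongly monotone $A-\gamma h$, but it evaluates $h$ at $Tx_n$ and so is a different algorithm.

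In 2017, Jung [6] took $h$ to be a continuous bounded strongly pseudocontractive mapping, both in (1.2) and in its implicit counterpart. For the explicit algorithm this class is too large. Let $E=\mathbb R$, $A=I$, $\gamma=1$, $Tx=-x$ and $h(x)=-2x/(1+|x|)$. Then $h$ is bounded and decreasing, but $x_n=(-1)^n$ satisfies (1.2). Thus [6, Theorem 3.4] fails as stated. Its proof uses $\|h(x)-h(y)\|\le k\|x-y\|$.

This leads us to ask where, between the contractions and the strongly pseudocontractive mappings, convergence is lost. Suppose that $h$ is continuous and that $F=A-\gamma h$ is *strongly accretive*: for some $\mu>0$,

$$\langle Fx-Fy,J(x-y)\rangle\ge\mu\|x-y\|^2,\quad\forall x,y\in E.\tag{1.4}$$

This holds for strongly pseudocontractive $h$ with $\gamma k<\bar\gamma$. Call $h$ *admissible* (for $A$ and $\gamma$) if (1.2) converges strongly for every nonexpansive $T:E\to E$ with a fixed point, every $x_1$ and every control sequence.

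**Question.** Which mappings $h$ are admissible?

Two quantities enter our answer. The first is

$$\nu(h)=\sup_{x\ne y}\frac{|\langle h(x)-h(y),J(x-y)\rangle|}{\langle A(x-y),J(x-y)\rangle},$$

a weighted real form of the radius of Zarantonello's numerical range [20]. The second, for a bounded linear operator $B$ on a Hilbert space, is

$$\varrho(B)=\max\left\{\nu(B),\ \sup_{e,f}\frac{\big|\langle Be,e\rangle+\langle Bf,f\rangle+i(\langle Be,f\rangle-\langle Bf,e\rangle)\big|}{\langle Ae,e\rangle+\langle Af,f\rangle}\right\},\tag{1.5}$$

where $e,f$ runs over orthonormal pairs. Under (1.4), we prove the following.

1. In a Hilbert space, an affine $h$ with linear part $B$ is admissible if $\gamma\varrho(B)<1$ and is not admissible if $\gamma\varrho(B)>1$. In finite dimensions, equality is not admissible. Below the threshold, small Lipschitzian perturbations of $h$ are allowed, and suitable steps give the residual rate $O(1/n)$.
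2. In a Hilbert space, every admissible $h$ satisfies $\gamma\operatorname{Lip}(h)\le2\|A\|$, and the factor $2$ cannot be lowered. If $h$ is Fréchet differentiable at $p$, the threshold for local convergence is $\gamma\varrho(h'(p))=1$.
3. For an open dense set of smooth strictly convex norms on $\mathbb R^d$, a continuous $h$ is admissible if $\gamma\nu(h)<1$ and is not admissible if $\gamma\nu(h)>1$. We determine exactly which smooth strictly convex norms on $\mathbb R^d$ have this property.

For $A=I$ and $\gamma=1$, the condition $\nu(h)<1$ says that both $h$ and $-h$ are strongly pseudocontractive. For nonlinear $h$ in Hilbert spaces we do not obtain a complete global criterion; see Example 3.9(c).

In the new range, a single step of (1.2) may expand distances however small $\alpha_n$ is. We therefore average along orbits of $T$, using the perturbed Lyapunov functions familiar from stochastic approximation [8]. The main new tool is Proposition 3.3, which reduces arbitrary nonexpansive orbits in a Hilbert space to lines and circles.

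## 2. Preliminaries and lemmas

From now on, $A$ satisfies (1.1), $H$ is a real Hilbert space, and $M$ is a constant that may change from line to line. Since $\alpha_{n+1}\le\alpha_n+|\alpha_{n+1}-\alpha_n|$, condition (C2) gives $|\alpha_{n+1}-\alpha_n|\le o(\alpha_n)+2\sigma_n$.

For orthonormal $e,f\in H$, put $e_t=e\cos t+f\sin t$ and $f_t=e_{t+\pi/2}$. For continuous $h:H\to H$, $c\in H$ and $r>0$, define

$$\hat h=\hat h(c,r,e,f)=\frac1{\pi r}\int_0^{2\pi}\big(\langle h(c+re_t),e_t\rangle+i\langle h(c+re_t),f_t\rangle\big)\,dt.$$

Its real and imaginary parts are the flux and the circulation of $h$ on a circle, divided by the enclosed area. Set

$$\varrho(h)=\max\left\{\nu(h),\ \sup_{c,r,e,f}\frac{|\hat h(c,r,e,f)|}{\langle Ae,e\rangle+\langle Af,f\rangle}\right\},$$

omitting the second entry if $\dim H=1$. For affine $h$ with linear part $B$, the number $\hat h=\hat B$ is the complex number in (1.5), so $\varrho(h)=\varrho(B)$.

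A finite-dimensional normed space is called *rotation-free* if no linear operator of norm at most one has a nonreal eigenvalue of modulus one. Linear isometries are diagonalizable over $\mathbb C$, so every linear isometry $U$ of such a space satisfies $U^2=I$.

For any self-mapping $S$ of a set and any real function $\Phi$ on that set,

$$\Phi+\psi\circ S-\psi=\frac1m\sum_{j=0}^{m-1}\Phi\circ S^j,\quad\text{where }\ \psi=\frac1m\sum_{j=0}^{m-1}(m-1-j)\,\Phi\circ S^j.\tag{2.1}$$

**Lemma 2.1** (cf. [17]). *Let $a_n,\omega_n,b\ge0$ and $\lambda_n\in[0,1]$, with $\sum\lambda_n=\infty$ and $\sum\omega_n<\infty$. Suppose that*

$$a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb+\omega_n(1+a_n),\quad\forall n\ge k.$$

*Then $1+a_n\le(1+\max\{a_k,b\})\prod_{j\ge k}(1+\omega_j)$ for $n\ge k$, and $\limsup a_n\le b$.*

*Proof.* The bound follows by induction, with the product taken over $k\le j<n$. Hence $t_n=\max\{a_n-b,0\}$ satisfies $t_{n+1}\le(1-\lambda_n)t_n+M\omega_n$, which gives $t_n\to0$. $\square$

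**Lemma 2.2.** *Let $E$ be a Hilbert space or a smooth finite-dimensional space. If $F=A-\gamma h$ is continuous and satisfies (1.4), and $T$ is nonexpansive with a fixed point, then (1.3) has exactly one solution.*

*Proof.* Uniqueness follows from (1.4). In a Hilbert space $Fix(T)$ is closed and convex, and existence is classical [2].

In finite dimensions, $I-T+tF$ is continuous and strongly accretive for $t>0$, so it has a zero $z_t$ [3]. For $q\in Fix(T)$, nonexpansiveness gives $\langle Fz_t,J(z_t-q)\rangle\le0$, and hence $\mu\|z_t-q\|\le\|Fq\|$. Since $J$ is continuous, any cluster point of $z_t$ as $t\to0$ is a fixed point solving (1.3). $\square$

The next lemma is a form of Baillon's ergodic argument [1].

**Lemma 2.3.** *Let $S:H\to H$ be nonexpansive with $S0=0$, and let $\langle v,q\rangle\le0$ for all $q\in Fix(S)$. For each $\varepsilon>0$ there is a Lipschitzian $\psi:H\to\mathbb R$ such that*

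$$\langle v,Su\rangle\le\varepsilon(1+\|u\|^2)+\psi(u)-\psi(Su),\quad\forall u\in H.$$

*Proof.* Write $\bar u=\frac1m\sum_{j=1}^mS^ju$. By (2.1), it suffices to find $m$ such that $\langle v,\bar u\rangle\le\varepsilon(1+\|u\|^2)$ for all $u$. This inequality is automatic when $\|u\|\ge\|v\|/\varepsilon$. Moreover,

$$\|\bar u-S\bar u\|^2=\frac1m\sum_{j=1}^m\big(\|S^ju-S\bar u\|^2-\|S^ju-\bar u\|^2\big)\le\frac{\|Su-S\bar u\|^2}m\le\frac{4\|u\|^2}m.$$

If no $m$ worked, we would obtain a bounded sequence $\{z_m\}$ with $z_m-Sz_m\to0$ and $\langle v,z_m\rangle>\varepsilon$. By the demiclosedness principle [2], its weak cluster points lie in $Fix(S)$, a contradiction. $\square$

**Lemma 2.4.** *Let $h:E\to E$ be continuous.*

(a) *If $E=H$, then $\operatorname{Lip}(h)\le2\|A\|\varrho(h)$.*

(b) *If $E$ is finite-dimensional, smooth and rotation-free, and $\nu(h)<\infty$, then $h$ is Lipschitzian.*

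*Proof.* (a) We may assume that $\dim H\ge2$ and $\kappa=\|A\|\varrho(h)<\infty$. Given $x,y$, take a plane $L$ containing $x-y$ and $h(x)-h(y)$, with orthonormal basis $e,f$ and orthogonal projection $P$. The mapping $g(u)=Ph(y+u)$ of $L$ satisfies

$$|\langle g(u)-g(u'),u-u'\rangle|\le\kappa\|u-u'\|^2,\qquad|\hat g|\le2\kappa\ \text{ on every circle}.$$

Both bounds pass to the mollifications of $g$, and then to any derivative $D$ of a mollification. The symmetric part of $D$ thus has norm at most $\kappa$, and its skew part has norm $\frac12|\operatorname{Im}\hat D|\le\kappa$. Hence $g$ is $2\kappa$-Lipschitzian, and $\|h(x)-h(y)\|=\|g(x-y)-g(0)\|\le2\kappa\|x-y\|$.

(b) We use a known observation (cf. [12]). If $D$ is linear and $\langle Dx,J(x)\rangle=0$ for all $x$, then differentiation shows that each $e^{tD}$ is an isometry. So $e^{2tD}=I$ for all $t$, and $D=0$. Therefore $\sup_{\|x\|=1}|\langle Dx,J(x)\rangle|$ is a norm on the finite-dimensional space of operators. In this norm, the derivatives of all mollifications of $h$ are bounded by $\|A\|\nu(h)$. $\square$

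The reduction to a linear isometry in the next proof follows Lemmens and van Gaans [9]. Averaging derivatives to obtain a projection goes back to Lindenstrauss [10].

**Lemma 2.5.** *Let $E$ be finite-dimensional, strictly convex and rotation-free. For each $\varepsilon>0$ there is $m$ such that $\|S^{m+2}u-S^mu\|\le\varepsilon\|u\|$ for all $u\in E$ and all nonexpansive $S:E\to E$ with $S0=0$.*

*Proof.* These mappings $S$ form a compact metrizable set under locally uniform convergence, and composition is continuous on it. The quantity $\|S^{m+2}u-S^mu\|$ is continuous in $(S,u)$ and nonincreasing in $m$. By scaling and Dini's theorem, it suffices to prove that it tends to zero for fixed $S$ and $u$.

Choose $n_{j+1}>2n_j$ with $S^{n_j}\to G$, and put $k_j=n_{j+1}-n_j$. Along a subsequence, $S^{k_j}\to Q$ and $S^{k_j-n_j}\to G'$. Then $QG=G$ and $Q=GG'$, so $Q^2=Q$. Also $SQ=QS$.

The set $K=Q(E)=Fix(Q)$ contains $0$, is invariant under $S$, and is convex by strict convexity. Since $S^{k_j}\to I$ on $K$, the mapping $S$ preserves distances on $K$. By strict convexity it is affine there. It is therefore the restriction of a linear isometry $U$ of $X=\operatorname{span}K$.

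The mollifications $Q_\eta:E\to X$ are nonexpansive and converge uniformly to $Q$. Average their derivatives over a parallelepiped in $K$ whose edges form a basis of $X$, and let $P$ be a cluster point of the averages as $\eta\to0$. Then $\|P\|\le1$ and $P(E)\subset X$. Integration in the direction of each edge shows that $P=I$ on $X$.

Since $\|UP\|\le1$, all eigenvalues of $U$ are $\pm1$. Thus $U^2=I$, and $S^{k_j+2}u-S^{k_j}u\to S^2Qu-Qu=0$. $\square$

**Lemma 2.6.** *Among the smooth strictly convex norms on $\mathbb R^d$, with the topology of locally uniform convergence, the rotation-free norms form an open dense set.*

*Proof.* If an operator of norm at most one has a nonreal unimodular eigenvalue, then one of its powers has a unimodular eigenvalue $\omega$ with $|\operatorname{Im}\omega|\ge1/2$. By compactness, the existence of such an operator passes to limits of norms. This proves openness.

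For density, assume $d\ge2$, and let $\mathcal P$ be the space of real homogeneous polynomials of degree $2m$, where $m>2d$ is even. The $\phi\in\mathcal P$ whose Hessian is positive definite away from $0$ form an open set, and for them $\phi^{1/(2m)}$ is a smooth strictly convex norm. With $m$ large, these approximate any norm: take a sum of $2m$-th powers of supporting functionals and add a small multiple of $(\sum x_j^2)^m$.

Suppose that $\phi^{1/(2m)}$ is not rotation-free. There are then an injective real-linear $V:\mathbb C\to\mathbb R^d$ and a nonreal unimodular $\omega$ with $\phi(V(\omega z))\le\phi(Vz)$ for all $z$. Equality holds because rotations are recurrent. Write

$$\phi(Ve^{it})=\sum_{j=-m}^mc_je^{2ijt}.$$

Then $c_j(\omega^{2j}-1)=0$. As $\omega^2\ne1$, at least $m/2$ of $c_1,\dots,c_m$ vanish.

For each injective $V$, the real-linear mapping $\phi\mapsto(c_1,\dots,c_m)\in\mathbb C^m$ is onto. The pairs $(V,\phi)$ in question therefore lie in finitely many smooth manifolds of dimension $2d+\dim\mathcal P-m<\dim\mathcal P$. Their projections to $\mathcal P$ have measure zero. $\square$

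## 3. Main results

The following assumptions are in force in this section:

- $E$ is a real smooth Banach space;
- $A:E\to E$ is a bounded linear operator satisfying (1.1);
- $\gamma>0$, $h:E\to E$ is continuous, and $F=A-\gamma h$ satisfies (1.4).

We write (1.2) as

$$x_{n+1}=Tx_n+\alpha_nw_n,\qquad w_n=\gamma h(x_n)-ATx_n.\tag{3.1}$$

If $\{x_n\}$ converges, its limit is a fixed point of $T$. A tail of a control sequence is again a control sequence, so admissibility also covers iterations started at a later index.

We begin with necessary conditions. Consider a subspace $L$, a norm-one projection $P$ onto $L$, and an isometry $R$ of $L$, of one of two types:

(L1) $L=\mathbb Re$ with $\|e\|=1$, $Px=\langle x,J(e)\rangle e$, and $R=-I$;

(L2) $E=H$, $L$ has an orthonormal basis $e,f$, $P$ is orthogonal, and $Re_t=e_{t+\theta}$ with $\theta/\pi$ irrational.

In both cases the norm of $L$ comes from an inner product $(\cdot,\cdot)$. Let $\Pi$ be the nearest point projection of $L$ onto $L_0=\{y\in L:\|y\|\le r_0\}$. For $c\in E$, put

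$$Tx=c+R\Pi P(x-c),\qquad\Phi(y)=\big(P[\gamma h(c+y)-A(c+Ry)],Ry\big)\quad(y\in L).\tag{3.2}$$

Then $T$ is nonexpansive and $Fix(T)=\{c\}$. A direct computation gives the mean of $\Phi$ over the sphere of radius $r$ in $L$:

$$\overline\Phi(r)=\begin{cases}-\dfrac r2\big\langle\gamma h(c+re)-\gamma h(c-re)+2rAe,\ J(e)\big\rangle&\text{in case (L1)},\\[2mm]\dfrac{r^2}2\big(\gamma\operatorname{Re}(e^{-i\theta}\hat h)-\langle Ae,e\rangle-\langle Af,f\rangle\big)&\text{in case (L2)}.\end{cases}\tag{3.3}$$

**Proposition 3.1.** *Suppose that $\overline\Phi(r)>0$ for some $r\in(0,r_0)$. For each control sequence there is $N$ with the following property. If (3.1), with $T$ as in (3.2), is started at an index $k\ge N$ from $x_k\in c+L$ with $\|x_k-c\|=r$, then it does not converge.*

*Proof.* The means $\frac1m\sum_{j<m}\Phi\circ R^j$ converge uniformly to $\overline\Phi(r)$ on the sphere of radius $r$. In case (L2) this is Weyl's equidistribution theorem. By (2.1), there are a continuous $\psi$ and $\beta,\tau>0$, with $2\tau<r<r_0-3\tau$, such that

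$$\Phi(y)\ge\beta+\psi(y)-\psi(Ry)\quad\text{whenever }\big|\|y\|-r\big|\le2\tau.\tag{3.4}$$

Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $n\ge k\ge N$ and in $x_k$.

The mapping $\gamma h-AT$ is bounded near the compact set $c+L_0$, which contains the range of $T$. For large $N$, induction gives $\|w_n\|\le M$ and $\operatorname{dist}(x_{n+1},c+L_0)\le M\alpha_n$. Put $y_n=\Pi P(x_n-c)$. Then

$$\|x_n-c-y_n\|\le2\operatorname{dist}(x_n,c+L_0),\qquad y_{n+1}=\Pi(Ry_n+\alpha_nPw_n).$$

By continuity and compactness, $(Pw_n,Ry_n)=\Phi(y_n)+o(1)$ and $\psi(y_{n+1})=\psi(Ry_n)+o(1)$. We may also assume that $M\alpha_n<\tau$, so that $\|y_n\|$ changes by less than $\tau$ in one step.

If $|\|y_n\|-r|\le2\tau$, then $y_{n+1}=Ry_n+\alpha_nPw_n$. By (3.4) and (C2), the numbers $W_n=\|y_n\|^2+2\alpha_n\psi(y_n)$ then satisfy

$$W_{n+1}\ge W_n+2\alpha_n(\beta+o(1))-M|\alpha_{n+1}-\alpha_n|\ge W_n-M\sigma_n.\tag{3.5}$$

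Suppose that $n$ is the first index with $\|y_n\|<r-2\tau$, and let $j<n$ be the last index with $\|y_j\|\ge r$. Then (3.5) applies at $j,\dots,n-1$. Summation gives $(r-2\tau)^2\ge r^2-o(1)$, which is false for large $N$.

Hence $\|x_n-c\|\ge\|y_n\|\ge r-2\tau$ for all $n\ge k$. Since $c$ is the only fixed point, $\{x_n\}$ does not converge. $\square$

**Theorem 3.2.** *If $h$ is admissible, then $\gamma\nu(h)\le1$. If moreover $E$ is a Hilbert space, then $\gamma\varrho(h)\le1$, and $h$ is Lipschitzian with $\gamma\operatorname{Lip}(h)\le2\|A\|$.*

*Proof.* If $\gamma\nu(h)>1$, then by (1.4) there are $x\ne y$ with

$$-\gamma\langle h(x)-h(y),J(x-y)\rangle>\langle A(x-y),J(x-y)\rangle.$$

Writing $x=c+re$ and $y=c-re$, we get $\overline\Phi(r)>0$ in case (L1). If $E=H$ and $\gamma|\hat h|>\langle Ae,e\rangle+\langle Af,f\rangle$ on some circle, we get $\overline\Phi(r)>0$ in case (L2) by taking $\theta$ close to $\arg\hat h$. In either case Proposition 3.1 contradicts admissibility. The last assertion follows from Lemma 2.4(a). $\square$

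We now show that, for affine $h$ in a Hilbert space, these two obstructions determine the threshold.

**Proposition 3.3.** *Let $B$ be a bounded linear operator on $H$, and let $y_0,\dots,y_m\in H$ have norms at most $r$. Put $\Delta_{jl}=\langle y_{j+1},y_{l+1}\rangle-\langle y_j,y_l\rangle$. Then*

$$\sum_{j=0}^{m-1}\langle By_j,y_{j+1}\rangle\le\varrho(B)\sum_{j=0}^m\langle Ay_j,y_j\rangle+2\|B\|r^2\sqrt{m+1}+\frac{\|B\|}2\sum_{j,l=0}^{m-1}|\Delta_{jl}|.$$

*Proof.* Extend $A$ and $B$ complex-linearly, and the inner product complex-*bilinearly*, to $H+iH$. We claim that, for all $z\in H+iH$ and $\zeta=e^{i\theta}$,

$$\operatorname{Re}\big(\zeta\langle Bz,\bar z\rangle\big)\le\varrho(B)\operatorname{Re}\langle Az,\bar z\rangle+\frac{\|B\|}2\big|(1-\zeta^2)\langle z,z\rangle\big|.\tag{3.6}$$

Multiplying $z$ by a unimodular scalar changes neither side, so assume that $\langle z,z\rangle\ge0$. Then $z=ae+ibf$ with $a\ge b\ge0$ and $e,f$ orthonormal, the terms involving $f$ being absent if $b=0$. We have

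$$\begin{aligned}\langle Bz,\bar z\rangle&=b^2\,\overline{\hat B}+(a^2-b^2)\langle Be,e\rangle-ib(a-b)\operatorname{Im}\hat B,\\ \operatorname{Re}\langle Az,\bar z\rangle&=b^2\big(\langle Ae,e\rangle+\langle Af,f\rangle\big)+(a^2-b^2)\langle Ae,e\rangle.\end{aligned}$$

By (1.5), the first two terms of $\langle Bz,\bar z\rangle$ contribute at most $\varrho(B)\operatorname{Re}\langle Az,\bar z\rangle$ to the left side of (3.6). The third contributes at most $2\|B\|b(a-b)|\sin\theta|$. Since $2b(a-b)\le a^2-b^2=\langle z,z\rangle$ and $2|\sin\theta|=|1-\zeta^2|$, the claim follows.

Apply (3.6) to $z=\sum_{j=0}^m\zeta^jy_j$ and average over $\theta\in[0,2\pi]$. The means of $\zeta\langle Bz,\bar z\rangle$ and $\langle Az,\bar z\rangle$ are the first two sums in the statement. With $z'=z-y_0$ and $z''=z-\zeta^my_m$,

$$(1-\zeta^2)\langle z,z\rangle=\langle y_0,z+z'\rangle-\zeta^{m+2}\langle y_m,z+z''\rangle+\sum_{j,l=0}^{m-1}\zeta^{j+l+2}\Delta_{jl}.$$

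By Parseval's identity, each of $\|z\|,\|z'\|,\|z''\|$ has mean at most $r\sqrt{m+1}$. So the modulus of the last display has mean at most $4r^2\sqrt{m+1}+\sum|\Delta_{jl}|$. $\square$

Along a nonexpansive orbit, the terms $|\Delta_{jl}|$ are dominated by telescoping differences. This gives the next estimate.

**Proposition 3.4.** *Let $B$ be a bounded linear operator on $H$, let $\ell\ge0$, and suppose that*

$$\delta_0:=\bar\gamma\big(1-\gamma\varrho(B)\big)-\gamma\ell>0.\tag{3.7}$$

*Let $S:H\to H$ be nonexpansive with $S0=0$, and let $Y$ be either $I$ or $S-I$. For each $\delta\in(0,\delta_0)$ there is $\Psi:H\to\mathbb R$ such that, for all $u,u'\in H$,*

$$|\Psi(u)|\le M\|Yu\|^2,\qquad|\Psi(u)-\Psi(u')|\le M(\|Yu\|+\|Yu'\|)\|u-u'\|,\tag{3.8}$$

$$\gamma\langle BYu,YSu\rangle+\gamma\ell\|Yu\|^2-\langle AYSu,YSu\rangle\le-\delta\|Yu\|^2+\Psi(u)-\Psi(Su).\tag{3.9}$$

*Proof.* Regard $u_j=S^ju$ and $y_j=Yu_j$ as functions of $u$. Each $y_j$ is $2$-Lipschitzian, and $\|y_j\|\le\|y_0\|$. Let $\mathcal Q$ be the linear span of the functions $\langle Dy_j,y_l\rangle$ with $D$ bounded and linear. Every member of $\mathcal Q$ satisfies (3.8).

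Write $\Theta\preceq\Theta'$ if $\Theta\le\Theta'+\Psi-\Psi\circ S$ for some $\Psi\in\mathcal Q$. This relation is transitive and respects sums and positive multiples. For $\Theta\in\mathcal Q$ we have $\Theta\preceq\Theta\circ S^j\preceq\Theta$.

According as $Y=I$ or $Y=S-I$, the function $2\langle y_j,y_l\rangle$ equals

$$\|u_j\|^2+\|u_l\|^2-\|u_j-u_l\|^2$$

or

$$\|u_{j+1}-u_l\|^2+\|u_j-u_{l+1}\|^2-\|u_{j+1}-u_{l+1}\|^2-\|u_j-u_l\|^2.$$

In either case, each squared norm $\Theta$ that occurs belongs to $\mathcal Q$ and satisfies $\Theta\circ S\le\Theta$. Thus $2|\Delta_{jl}|\le\sum_\Theta(\Theta-\Theta\circ S)$, and so $|\Delta_{jl}|\preceq0$. Proposition 3.3 now yields

$$m\langle By_0,y_1\rangle\preceq(m+1)\varrho(B)\langle Ay_0,y_0\rangle+2\|B\|\sqrt{m+1}\,\|y_0\|^2.$$

Since also $-\langle Ay_1,y_1\rangle\preceq-\langle Ay_0,y_0\rangle$, the left side of (3.9) is

$$\preceq\left(-\delta_0+\frac{\gamma\varrho(B)\|A\|+2\gamma\|B\|\sqrt{m+1}}m\right)\|y_0\|^2.$$

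It remains to take $m$ large. $\square$

**Theorem 3.5.** *Let $E=H$ and $h=B+g$, where $B$ is bounded and linear, $g$ is $\ell$-Lipschitzian, and (3.7) holds. Let $T:H\to H$ be nonexpansive with a fixed point. Then, for every $x_1$ and every control sequence, (1.2) converges strongly to the solution $p$ of (1.3). If $\alpha_n=a/(n+a)$ with $a\delta_0>1$, then $\|x_n-Tx_n\|=O(1/n)$.*

*Proof.* Let $p$ be given by Lemma 2.2. Put $u_n=x_n-p$, $Su=T(p+u)-p$ and $v=-Fp$. Then $u_{n+1}=Su_n+\alpha_nw_n$, and $\langle v,q\rangle\le0$ for $q\in Fix(S)$. In Steps 1 and 2, the only further property of $h$ that we use is

$$\|h(x)-h(p)-B(x-p)\|\le\ell\|x-p\|,\quad\forall x\in H.\tag{3.10}$$

**Step 1.** We construct a Lyapunov sequence. Fix $\delta\in(0,\delta_0)$ and $\varepsilon\in(0,\delta/2)$. Let $\chi=\Psi+\psi$, with $\Psi$ from Proposition 3.4 for $Y=I$ and $\psi$ from Lemma 2.3. Put $U_n=1+\|u_n\|^2$. Since

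$$w_n=v+\gamma\big(h(x_n)-h(p)\big)-ASu_n,$$

we have $\|w_n\|^2\le MU_n$ and

$$\langle w_n,Su_n\rangle\le-\delta\|u_n\|^2+\varepsilon U_n+\chi(u_n)-\chi(Su_n).$$

By (3.8) and the Lipschitz continuity of $\psi$,

$$|\chi(u_n)|+|\chi(u_{n+1})|\le MU_n,\qquad|\chi(u_{n+1})-\chi(Su_n)|\le M\alpha_nU_n.$$

Set $V_n=U_n+2\alpha_n\chi(u_n)$, so that $|V_n-U_n|\le M\alpha_nU_n$. Expanding $\|Su_n+\alpha_nw_n\|^2$ gives

$$V_{n+1}\le V_n+2\delta\alpha_n-2(\delta-\varepsilon)\alpha_nU_n+M\big(\alpha_n^2+|\alpha_{n+1}-\alpha_n|\big)U_n.$$

By (C1) and (C2) there is $N$, independent of the trajectory, such that $V_n>0$ and

$$V_{n+1}\le\big(1-2(\delta-2\varepsilon)\alpha_n+M\sigma_n\big)V_n+2\delta\alpha_n,\quad\forall n\ge N.\tag{3.11}$$

**Step 2.** We prove convergence and stability. Lemma 2.1 applies to (3.11) with $b=\delta/(\delta-2\varepsilon)$ and gives $\limsup U_n\le b$. Letting $\varepsilon\to0$, we obtain $x_n\to p$.

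Given $r>0$, we may also choose $\varepsilon$ with $b\le1+r^2/4$. The first bound in Lemma 2.1 then shows that, for sufficiently large $N$,

$$k\ge N,\ \ \|u_k\|\le r/2\quad\Longrightarrow\quad\|u_n\|\le r\ \text{ for all }n\ge k.\tag{3.12}$$

**Step 3.** We prove the rate. Let $\alpha_n=a/(n+a)$, choose $1/a<\delta'<\delta<\delta_0$, and take $\Psi$ from Proposition 3.4 for $Y=S-I$. Put $d_n=u_{n+1}-u_n$ and $d_n'=Su_{n+1}-Su_n$. The sequences $\{d_n\}$ and $\{w_n\}$ are bounded, $\|d_n'\|\le\|d_n\|$, and

$$d_n=Yu_n+O(\alpha_n),\qquad d_n'=YSu_n+O(\alpha_n),$$

$$d_{n+1}=d_n'+\alpha_n\big(\gamma Bd_n+\gamma g(x_{n+1})-\gamma g(x_n)-Ad_n'\big)+O(\alpha_n^2).$$

Take squared norms in the last identity and use (3.8) and (3.9). For $W_n=\|d_n\|^2+2\alpha_n\Psi(u_n)$, this gives

$$W_{n+1}\le W_n-2\delta\alpha_n\|d_n\|^2+M\big(\alpha_n^2\|d_n\|+\alpha_n^3\big),$$

$$\big|W_n-\|d_n\|^2\big|\le M\alpha_n\big(\|d_n\|^2+\alpha_n^2\big).$$

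By Young's inequality, $W_{n+1}\le(1-2\delta'\alpha_n)W_n+M\alpha_n^3$ for large $n$. Since $2\delta'a>2$, induction gives $W_n\le M(n+a)^{-2}$. Thus $\|d_n\|=O(1/n)$, and the same holds for $Tx_n-x_n=d_n-\alpha_nw_n$. $\square$

**Theorem 3.6.** *Let $E=H$, and let $h$ be affine with linear part $B$. Then $h$ is admissible if $\gamma\varrho(B)<1$ and is not admissible if $\gamma\varrho(B)>1$. If $\dim H<\infty$, then $h$ is admissible if and only if $\gamma\varrho(B)<1$.*

*Proof.* By Theorems 3.2 and 3.5, only the case $\gamma\varrho(B)=1$ with $\dim H<\infty$ remains. Here the value $\varrho(B)$ is attained.

If it is attained on a line, (1.4) gives $\gamma\langle Be,e\rangle=-\langle Ae,e\rangle$, and we use (L1). Otherwise it is attained at a pair $e,f$. The number $\hat B$ is then nonreal, since a real value would force attainment on $\mathbb Re$. We use (L2) with $\theta=\arg\hat B\notin\pi\mathbb Z$, now allowing rational $\theta/\pi$.

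In both cases $\Phi$ is a polynomial of degree at most two, and its mean on every sphere is zero by (3.3). On such polynomials, composition with $R$ is orthogonal for the inner product of $L^2(L_0)$, and its fixed vectors are spanned by $1$ and $\|y\|^2$. As $\Phi$ is orthogonal to these, $\Phi=\psi-\psi\circ R$ for a polynomial $\psi$.

Repeat the proof of Proposition 3.1 with $\beta=0$ and $\alpha_n=1/(n+1)$. Since $h$ is affine and $\psi$ is a polynomial, the term $o(1)$ in (3.5) is $O(1/n)$. Thus $W_{n+1}\ge W_n-Mn^{-2}$ in the annulus. These errors are summable, so the same argument excludes convergence. $\square$

**Corollary 3.7.** *Let $E=H$, and let $h$ be Fréchet differentiable at $p$.*

(a) *If $\gamma\varrho(h'(p))<1$, there is $r>0$ with the following property. For each control sequence and each nonexpansive $T$ for which $p\in Fix(T)$ solves (1.3), there is $N$ such that $x_n\to p$ whenever $\|x_k-p\|\le r/2$ for some $k\ge N$.*

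(b) *If $\gamma\varrho(h'(p))>1$, there is a nonexpansive $T$ with $Fix(T)=\{p\}$ and the following property. For each control sequence and each sufficiently small $r>0$, the iteration fails to converge when started sufficiently late from a suitable point at distance $r$ from $p$.*

*Proof.* (a) Put $B=h'(p)$ and choose $\ell>0$ satisfying (3.7). Then (3.10) holds on a closed ball of some radius $r$ about $p$. Outside this ball, replace $h(x)$ by $h(p)+B(x-p)$. Steps 1 and 2 above apply to the modified iteration started at $x_k$. By (3.12) it stays in the ball, so it coincides with the original iteration.

(b) The operator $A-\gamma h'(p)$ inherits (1.4). Choose $L$ and $R$ for $h'(p)$ as in Theorem 3.2, and take $c=p$ and $r_0=1$. By (3.3), $\overline\Phi(r)/r^2$ has a positive limit as $r\to0$. Apply Proposition 3.1. $\square$

Next we leave Hilbert spaces. By Lemma 2.6, part (a) of the following theorem covers an open dense set of smooth strictly convex norms in each finite dimension.

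**Theorem 3.8.** *Let $E$ be finite-dimensional, smooth and strictly convex.*

(a) *Suppose that $E$ is rotation-free. If $\gamma\nu(h)<1$, then $h$ is admissible and the limit of (1.2) solves (1.3). If $\gamma\nu(h)>1$, then $h$ is not admissible.*

(b) *Suppose that $E$ is not rotation-free, and let $A=I$ and $\gamma=1$. Then some linear $h$ with $\nu(h)<1$ is not admissible.*

*Proof.* (a) The second assertion is contained in Theorem 3.2. For the first, put $\delta=\bar\gamma(1-\gamma\nu(h))>0$, so that

$$\gamma|\langle h(x)-h(y),J(x-y)\rangle|-\langle A(x-y),J(x-y)\rangle\le-\delta\|x-y\|^2.\tag{3.13}$$

By Lemma 2.4(b), $h$ has a Lipschitz constant $\ell$. Let $p$ solve (1.3), and put

$$v=-Fp,\quad u_n=x_n-p,\quad d_n=x_{n+1}-x_n,\quad s_n=1+\max_{j\le n}\|u_j\|.$$

Then $\|w_j\|\le Ms_n$ for $j\le n+1$.

**Step 1.** We show that $\|x_{n+2}-x_n\|=o(s_n)$. Given $\varepsilon>0$, take $m$ from Lemma 2.5. For $l=0,2$, nonexpansiveness and (3.1) give

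$$\|x_{n+l}-T^{m+l}x_{n-m}\|\le\sum_{j=n-m}^{n+1}\alpha_j\|w_j\|=o(s_n).$$

Hence $\|x_{n+2}-x_n\|\le\varepsilon s_n+o(s_n)$, as required.

**Step 2.** We derive two recursive inequalities. By (3.1), $w_n=\gamma h(x_n)-Ax_{n+1}+o(s_n)$. Together with Step 1, this gives

$$\begin{aligned}w_n&=v-(Fx_{n+1}-Fp)+\gamma\big(h(x_n)-h(x_{n+1})\big)+o(s_n),\\ w_{n+1}-w_n&=-\gamma\big(h(x_{n+2})-h(x_{n+1})\big)-Ad_{n+1}+o(s_n).\end{aligned}$$

Apply $J(u_{n+1})$ to $u_{n+1}=Tx_n-p+\alpha_nw_n$, and apply $J(d_{n+1})$ to

$$d_{n+1}=Tx_{n+1}-Tx_n+\alpha_n(w_{n+1}-w_n)+(\alpha_{n+1}-\alpha_n)w_{n+1}.$$

Using (3.13) once with each sign, we obtain

$$(1+\delta\alpha_n)\|u_{n+1}\|^2\le\big(\|u_n\|+\alpha_n\gamma\ell\|d_n\|+o(\alpha_n)s_n\big)\|u_{n+1}\|+\alpha_n\langle v,J(u_{n+1})\rangle,\tag{3.14}$$

$$(1+\delta\alpha_n)\|d_{n+1}\|\le\|d_n\|+\big(o(\alpha_n)+M\sigma_n\big)s_n.\tag{3.15}$$

**Step 3.** We prove boundedness. Put $W_n=1+\|u_n\|+(2\gamma\ell/\delta)\|d_n\|$. By (3.14) and (3.15),

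$$(1+\delta\alpha_n)W_{n+1}\le\big(1+\tfrac12\delta\alpha_n\big)W_n+(\delta+\|v\|)\alpha_n+\big(o(\alpha_n)+M\sigma_n\big)s_n.$$

Let $Z_n=\max\{4(\delta+\|v\|)/\delta,W_1,\dots,W_n\}$. Since $s_n\le Z_n$, the right side is at most $(1+\frac34\delta\alpha_n+o(\alpha_n)+M\sigma_n)Z_n$. Thus $Z_{n+1}\le(1+M\sigma_n)Z_n$ for large $n$, and $\{s_n\}$ is bounded.

**Step 4.** We show that $x_n\to p$. By (3.15) and Lemma 2.1, $d_n\to0$, and hence $x_n-Tx_n\to0$. All cluster points of $\{x_n\}$ are therefore fixed points. By (1.3) and the continuity of $J$, $\limsup\langle v,J(u_n)\rangle\le0$. Finally, (3.14) gives

$$(1+2\delta\alpha_n)\|u_{n+1}\|^2\le\|u_n\|^2+2\alpha_n\big(\langle v,J(u_{n+1})\rangle+o(1)\big),$$

and Lemma 2.1, with arbitrarily small $b>0$, yields $u_n\to0$.

(b) Let $T$ be linear, with $\|T\|\le1$ and a nonreal unimodular eigenvalue $\omega$. Choose a real polynomial $q$ with $q(\pm1)=-1$ and $q(\omega)=1$, and set $h=T+\varepsilon Tq(T)$.

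On the unit sphere, consider the continuous functions $a(x)=\langle Tx,J(x)\rangle$ and $b(x)=\langle Tq(T)x,J(x)\rangle$. We have $|a|\le1$. If $|a(x)|=1$, then $Tx=\pm x$ by strict convexity, and so $b(x)=-a(x)$. Hence $|a|$ is bounded away from $1$ on the compact set $\{ab\ge-1/2\}$. On its complement, $(a+\varepsilon b)^2\le1-\varepsilon+M\varepsilon^2$. It follows that $\nu(h)<1$ for small $\varepsilon>0$.

Take $x_1\ne0$ in the plane spanned by the real and imaginary parts of an eigenvector for $\omega$. Then (1.2) becomes $x_{n+1}=(1+\varepsilon\alpha_n)Tx_n$, and $\|x_n\|\to\infty$. $\square$

**Example 3.9.** (a) *The threshold is not the numerical radius.* In the Euclidean plane, let $A=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon<1$, and let $h=B$ be the rotation through $\pi/2$. Then (1.4) holds for every $\gamma$. By Theorem 3.6, $h$ is admissible exactly when

$$\gamma<(1+\varepsilon)/2.$$

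The condition $\gamma\operatorname{Lip}(h)<\bar\gamma$ of [11] gives only $\gamma<\varepsilon$. Replacing $\varrho(B)$ by the weighted complex numerical radius $\sup_z|\langle Bz,\bar z\rangle|/\langle Az,\bar z\rangle$ would give only $\gamma<\sqrt\varepsilon$.

The two radii differ even when $A=I$. The matrix $\begin{pmatrix}5&-4\\4&1\end{pmatrix}$ has $\varrho=5$, whereas the vector $(\sqrt3,i)/2$ shows that its numerical radius is at least $\sqrt{28}$.

(b) *The factor $2$ is sharp.* Let $E=H$, $A=I$, $\gamma=1$ and $h(x)=t\langle x,f\rangle e$, with $e,f$ orthonormal and $t>0$. Then $\operatorname{Lip}(h)=t$, while $\varrho(h)$ is at most the complex numerical radius $t/2$. So $h$ is admissible for every $t<2$.

(c) *The local criterion is not a global one.* Regard $\mathbb C$ as a real Hilbert space, with $A=I$ and $\gamma=1$. Put $\omega=e^{2\pi i/3}$ and

$$h(z)=\frac\omega4\Big(3z+\frac{\bar z^2}{|z|}\Big),\qquad h(0)=0.$$

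For $z\ne0$, the derivative has the form $\xi\mapsto a\xi+b\bar\xi$ with $|a-3\omega/4|=1/8$ and $|b|=3/8$. Thus

$$\varrho(h'(z))=\max\{|a|,\ |\operatorname{Re}a|+|b|\}\le7/8.$$

Integration along segments and Green's formula give $\varrho(h)\le7/8$. Nevertheless $h(\omega^n)=\omega^{n+1}$, so for $Tz=\omega z$ the sequence $x_n=\omega^n$ satisfies (1.2).

**Remark 3.10.** Taking $B=0$ in Theorem 3.5 recovers the range of $\gamma$ in [11, 13] and the order of the residual rate in [14]. Theorems 3.6 and 3.8 replace [6, Theorem 3.4], in their respective settings, by statements with the best possible threshold. The threshold value itself is decided here only for affine mappings on finite-dimensional Hilbert spaces. By Example 3.9(c), a global criterion for nonlinear mappings on a Hilbert space requires more than the radius $\varrho$.
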